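# The Sard conjecture for rough paths on Martinet surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a totally nonholonomic distribution spanned by two independent vector fields on a three-dimensional manifold. We ask how large the set of critical values of the end-point mapping becomes when square-integrable controls are replaced by rough paths of finite $p$-variation. If $2\le p<3$ and the starting point is off the Martinet surface, this set is exactly one orbit of the Reeb field. If $p<3$ and the starting point is on the Martinet surface, the set has 2-dimensional Hausdorff measure zero when the surface is smooth, and it equals the classical set of critical values when the distribution is real-analytic. In the analytic case the strong Sard conjecture therefore holds for every $p<3$, whereas a polynomial example has no regular value for $p=3$. In the same two cases, we obtain the same conclusions for the end-points of paths in the Martinet surface that are $1/2$-Hölder for the Carnot–Carathéodory distance. The exponent $1/2$ is optimal.

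## 1. Introduction

Let $M$ be a connected smooth manifold of dimension three, and let $\Delta$ be spanned by two smooth, everywhere independent vector fields $X$ and $Y$. We assume throughout that $\Delta$ is totally nonholonomic, that is, that $X$, $Y$ and their iterated brackets span $TM$. For $x\in M$, the end-point mapping sends a control $u\in L^2([0,1],\mathbb R^2)$ to the point $\gamma_1$, where
$$\dot\gamma=u_1X(\gamma)+u_2Y(\gamma),\qquad \gamma_0=x.$$
The trajectories of its critical points are the singular horizontal paths, and we denote its set of critical values by $\mathcal X^x$. In local coordinates put $h=\det(X,Y,[X,Y])$. The set $\Sigma=\{h=0\}$ is the Martinet surface, and a non-constant horizontal path is singular exactly when it lies in $\Sigma$ [3, Proposition A.2]. In dimension three the Sard conjecture asks whether $\mathcal H^2(\mathcal X^x)=0$. Its strong form asks whether $\mathcal X^x$ has Hausdorff dimension at most one.

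Zelenko and Zhitomirskii [17] obtained the strong form for generic distributions. Belotto da Silva and Rifford [3] proved that $\mathcal H^2(\mathcal X^x)=0$ when $\Sigma$ is smooth, and for a class of analytic distributions; their method was carried to higher dimensions in [2]. Belotto da Silva, Figalli, Parusiński and Rifford [1] proved the strong form for all analytic distributions in dimension three. Smooth counterexamples to the Sard conjecture in higher dimensions were found recently [12, 15].

These three-dimensional results depend on the finiteness of length. The introduction of [3] describes a piece of Martinet surface filled by singular curves that converge to one point through infinitely many loops. The estimates given there show that the $k$-th loop has length of order $k^{-2/9}$, and these curves fail to be a counterexample only because they are not rectifiable. Yet differential equations can be driven by paths that are far from rectifiable. Our aim is to find how much roughness the Sard property tolerates.

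We use two ways of measuring roughness. The first is Lyons' theory [13, 9]. A $p$-rough path will mean a weakly geometric one over $\mathbb R^2$, that is, a continuous path $\mathbf w$ of finite $p$-variation in the free nilpotent group of step $\lfloor p\rfloor$ on two generators. For $2\le p<3$ it is a planar path together with a Lévy area. Brownian motion is almost surely a $p$-rough path for every $p>2$. The equation
$$d\gamma=X(\gamma)\,d\mathbf w^1+Y(\gamma)\,d\mathbf w^2,\qquad \gamma_0=x, \tag{1.1}$$
extends the end-point mapping to the rough paths whose trajectory exists on $[0,1]$. Its derivative at $\mathbf w$ in the direction of $u\in L^2$ is
$$\int_0^1 J_{1\leftarrow t}\,\big(u_1(t)X+u_2(t)Y\big)(\gamma_t)\,dt,$$
where $J$ is the differential of the flow [4, 9]. We call $\mathbf w$ *singular* if this derivative is not onto, that is, if the Malliavin matrix is degenerate. Equivalently, some nonzero covector $\lambda_t=\lambda_1\circ J_{1\leftarrow t}$, called an *abnormal lift*, annihilates $\Delta(\gamma_t)$ for all $t$. Let $\mathcal X^x_p$ be the set of end-points of singular $p$-rough paths. These sets increase with $p$ and contain $\mathcal X^x$.

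It is known that sufficiently irregular paths are not singular [11], a fact that Gassiat and Suciu [10] use in motion planning. We know of no earlier study of the end-points of the rough paths that are singular.

On $M\setminus\Sigma$, let $R$ be the Reeb field, the unique vector field of the form $[X,Y]+f_1X+f_2Y$ whose flow preserves $\Delta$.

**Theorem 1.1.** *Let $2\le p<3$. If $x\notin\Sigma$, then $\mathcal X^x_p$ is the orbit of $R$ through $x$. If $x\in\Sigma$, the trajectory of every singular $p$-rough path from $x$ stays in $\Sigma$.*

Thus Reeb orbits, which also arise as limits of spiraling geodesics [5], are the rough singular curves of a contact structure.

The second way of measuring roughness is metric. Let $d$ be the Carnot–Carathéodory distance for which $X,Y$ are orthonormal. A continuous path has finite $q$-variation if the sums $\sum d(\gamma_{t_i},\gamma_{t_{i+1}})^q$ over all partitions are bounded. Up to reparametrization, this means that it is $1/q$-Hölder. For $x\in\Sigma$ and $q\geq1$, set
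$$\mathcal Y^x_q=\{\gamma_1 \mid \gamma:[0,1]\to\Sigma \text{ has finite $q$-variation for } d,\ \gamma_0=x\}.$$
Then $\mathcal Y^x_1=\mathcal X^x$. Our second result extends [3, Theorem 1.1].

**Theorem 1.2.** *Assume that $\Sigma$ is a smooth surface, and let $x\in\Sigma$. Then $\mathcal H^2(\mathcal X^x_p)=0$ for every $p<3$, and $\mathcal H^2(\mathcal Y^x_2)=0$.*

In the analytic case, roughness produces no new end-point at all. Let $\Sigma_*$ be the set of $x\in\Sigma$ where $d_xh\ne0$ and $\ker d_xh=\Delta(x)$. As in [1], a semianalytic curve is a compact connected semianalytic set of dimension at most one.

**Theorem 1.3.** *Assume that $M$ and $\Delta$ are analytic. Let $\gamma:[0,1]\to\Sigma$ be a continuous path with one of the following properties:*

*(a) $\gamma$ is the trajectory of a singular $p$-rough path, with $p<3$;*

*(b) $\gamma$ has finite $2$-variation for $d$;*

*(c) $\gamma$ has finite $q$-variation for $d$, with $q<3$, and avoids $\Sigma_*$.*

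*Then $\gamma([0,1])$ is a semianalytic curve, and any two of its points are joined within it by a horizontal path of finite length. In particular, $\mathcal X^x_p=\mathcal Y^x_2=\mathcal X^x$ for all $x\in\Sigma$ and $1\le p<3$.*

Together with Theorem 1.1 and [1, Theorem 1.1], this gives the strong Sard conjecture for rough paths.

**Corollary 1.4.** *If $M$ and $\Delta$ are analytic, then $\mathcal X^x_p$ has Hausdorff dimension at most one for every $x\in M$ and every $p<3$.*

The proof also gives information about ordinary singular curves. A *singular spiral* with centre $x$ is an injective continuous path $\gamma:[0,1]\to\Sigma$ of infinite length, with $\gamma_0=x$, that is absolutely continuous and horizontal on each interval $[\varepsilon,1]$. A central step of [1] is that monodromic singular trajectories have infinite length. We show that such curves miss rectifiability by a fixed margin.

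**Theorem 1.5.** *Assume that $M$ and $\Delta$ are analytic, and measure variation with a Riemannian distance. A singular spiral with centre $x$ has infinite $2$-variation. If $d_xh=0$, it has infinite $3$-variation. If $d_xh\neq0$, its abnormal lifts are unbounded.*

The argument of [3] bounds the divergence of the characteristic vector field on $\Sigma$ by its norm, and hence the integral of the divergence by length. The computation behind [3, Lemma 2.3] in fact expresses this integral as the circulation of a smooth one-form $\theta$. Our starting point is to keep the cancellations in this circulation. Around a small loop of length $L$ it is $O(L^2)$, and we show that it is $O(L^3)$ for the loops made by singular curves around a point where $dh=0$. At the remaining points we use the boundedness of the abnormal lift. The finiteness theorem of [1] is an input to the proof of Theorem 1.3.

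The exponents are optimal, and a bounded abnormal lift is not enough by itself.

**Proposition 1.6.** *Each of the following occurs for a totally nonholonomic polynomial frame on $\mathbb R^3$.*

*(i) $\Sigma$ is empty and $\mathcal X^0_3=\mathbb R^3$.*

*(ii) $\Sigma$ is a plane through $0$ and $\mathcal X^0_3\supset\Sigma$.*

*(iii) $\Sigma$ is a smooth surface through $0$ and $\mathcal Y^0_q=\Sigma$ for every $q>2$.*

*(iv) A set of positive $\mathcal H^2$-measure is reached from $0$ by continuous paths $\gamma:[0,1]\to\Sigma$ that are horizontal on $(0,1]$ and have an abnormal lift converging to a nonzero covector as $t\to0$.*

Let us describe the example for (iii). With polar coordinates $(r,\phi)$ in the $(x_1,x_2)$-plane, put
$$X=\partial_1+x_2\Big(x_3-\frac{r^2}2\Big)\partial_3,\qquad Y=\partial_2-x_1\Big(x_3-\frac{r^2}2\Big)\partial_3 .$$
Then $[X,Y]=2(r^2-x_3)\partial_3$, so $\Sigma$ is the paraboloid $x_3=r^2$. On $\Sigma$, horizontality reads $dx_3+\frac12x_3^2\,d\phi=0$. Hence $\Sigma\setminus\{0\}$ is filled by the spirals
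$$r^2=x_3=2/\tau,\qquad \phi=\tau+\phi_0,\qquad \tau>0. \tag{1.2}$$
This is a weak focus of the kind found in [17]. The $k$-th turn has length of order $k^{-1/2}$, so the exponent $2$ in Theorem 1.5 is optimal too.

Sections 2 and 3 contain the proofs of Theorems 1.1 and 1.2. Section 4 reduces Theorems 1.3 and 1.5 to a statement about chains of leaves, Proposition 4.4, which is proved in Section 5. The appendix contains the computations for Proposition 1.6.

## 2. Proof of Theorem 1.1

By straightening a local section of $\Delta$, we obtain around any point a coordinate ball in which
$$\Delta=\ker\alpha,\qquad \alpha=dx_3-a\,dx_2 .$$
We call it a *normal chart*. We always assume that the data extend to a neighbourhood of its closure, and that the chart is analytic if $\Delta$ is. Up to a nonvanishing factor, which we discard, $h=\partial_1a$. The form $\theta=L_{\partial_3}\alpha=-\partial_3a\,dx_2$ satisfies
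$$d\alpha=\alpha\wedge\theta-h\,dx_1\wedge dx_2,\qquad d\theta|_\Delta=-\partial_3h\,(dx_1\wedge dx_2)|_\Delta. \tag{2.1}$$
We write $[P,Q]$ for the oriented segment from $P$ to $Q$ in a chart.

For a continuous path of finite $p$-variation, let $\omega(s,t)$ be the $p$-th power of its $p$-variation on $[s,t]$. This function is continuous, superadditive and zero on the diagonal. We call any nonnegative function with these properties a *gauge*, and we put $\delta=\omega(s,t)^{1/p}$. Estimates in terms of $\delta$ are understood locally in time. Summing over fine partitions shows that, when $p<3$,
$$\text{a function on an interval with increments } O(\delta^3)\text{ is constant.} \tag{2.2}$$

Put $X_1=X$, $X_2=Y$, $X_3=[X,Y]$. On $T^*M$, let $m_i(\lambda)=\lambda(X_i)$, and let $H_i$ be the cotangent lift of $X_i$. Then $[H_1,H_2]=H_3$, and the derivative of $\lambda\mapsto\lambda(W)$ along $H_i$ is $\lambda([X_i,W])$. Put also $b_i(\lambda)=\lambda([X_i,X_3])$ for $i=1,2$.

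Let $\mathbf w$ be a singular $p$-rough path, $2\le p<3$, with gauge $\omega$. Its increment over $[s,t]$ consists of a vector $(w_1,w_2)=O(\delta)$ and an area $A=O(\delta^2)$. An abnormal lift $\lambda$ solves (1.1) with $H_1,H_2$ in place of $X,Y$. The Euler estimate for rough differential equations ([6], [9, Chapter 10]) states that, in canonical coordinates,
$$\lambda_t=e^{V+AH_3}(\lambda_s)+O(\delta^3),\qquad V=w_1H_1+w_2H_2 .$$
A curve on $[0,1]$ with velocity $O(\delta)$ and acceleration $O(\delta^2)$ bounds, together with its chord, a ruled surface of area $O(\delta^3)$. We apply this to $\tau\mapsto e^{\tau(V+AH_3)}(\lambda_s)$. By the formulas of Stokes and Taylor, every smooth one-form $\eta$ satisfies
$$\int_{[\lambda_s,\lambda_t]}\eta=\eta(V)+\tfrac12V\big(\eta(V)\big)+A\,\eta(H_3)+O(\delta^3), \tag{2.3}$$
where the right side is evaluated at $\lambda_s$. Take $\eta=dm_1,dm_2,dm_3$. Since $m_1=m_2=0$ along $\lambda$, we get
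$$w_2\big(m_3+\tfrac12Vm_3\big)=-Ab_1+O(\delta^3),\qquad w_1\big(m_3+\tfrac12Vm_3\big)=Ab_2+O(\delta^3), \tag{2.4}$$
$$m_3(\lambda_t)-m_3(\lambda_s)=Vm_3+\tfrac12V^2m_3+O(\delta^3),\qquad Vm_3=w_1b_1+w_2b_2. \tag{2.5}$$

Near a time where $m_3\ne0$, (2.4) gives first $w_i=O(\delta^2)$ and then
$$w_1=Ab_2/m_3+O(\delta^3),\qquad w_2=-Ab_1/m_3+O(\delta^3). \tag{2.6}$$
Hence the increment in (2.5) is $O(\delta^3)$. By (2.2), the continuous function $m_3(\lambda_t)$ is locally constant wherever it is nonzero, so it is constant on $[0,1]$. It vanishes exactly when $\gamma_t\in\Sigma$. Thus $\gamma$ either lies in $\Sigma$ or avoids it.

Suppose that $\gamma$ avoids $\Sigma$. The ratios $b_i/m_3$, restricted to the annihilator $\Delta^\perp$, are functions on $M\setminus\Sigma$. Solving $\lambda([R,X_i])=0$ for $\lambda\in\Delta^\perp$ gives
$$R=X_3+(b_2X_1-b_1X_2)/m_3 .$$
By (2.6), $\gamma_t-\gamma_s=A\,R(\gamma_s)+O(\delta^3)$. So the local first integrals of $R$ are constant along $\gamma$, by (2.2), and $\gamma$ stays on one orbit. The following lemma shows that the whole orbit is reached, which finishes the proof of Theorem 1.1.

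**Lemma 2.1.** *Let $p\ge2$, and let $W$ be an iterated bracket of $X,Y$ of length at most $p$. Suppose that the flow of $\widehat W=W+f_1X+f_2Y$ preserves $\Delta$ on some open set. Then every orbit segment of $\pm\widehat W$ in that set is the trajectory of a singular $p$-rough path. Moreover, concatenations of singular $p$-rough paths are singular.*

*Proof of Lemma 2.1.* Let $\dot\gamma=c\,\widehat W(\gamma)$, with $c$ constant. Let $e_1,e_2,e_W$ be the elements of the free nilpotent Lie algebra that correspond to $X,Y,W$. The path with left logarithmic derivative
$$c\big(e_W+f_1(\gamma_t)e_1+f_2(\gamma_t)e_2\big)$$
is smooth. It is therefore $1/\lfloor p\rfloor$-Hölder for the homogeneous metric, and is a $p$-rough path. By the Euler estimate, the equations it drives are the ordinary equations obtained by substituting vector fields for $e_1,e_2$. Its trajectory is thus $\gamma$. Along $\Delta^\perp$ the lifted equation agrees with the cotangent lift of $c\widehat W$, which preserves $\Delta^\perp$, so the path is singular. Finally, $\Delta^\perp$ is a line bundle, so abnormal lifts can be rescaled to match at a junction. ∎

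## 3. Proof of Theorem 1.2

### 3.1. Weakly horizontal paths

This subsection makes no assumption on $\Sigma$. We call a continuous path in $\Sigma$ *weakly horizontal* if, locally in time and in every normal chart,
$$|\gamma_t-\gamma_s|=O(\delta),\qquad \int_{[\gamma_s,\gamma_t]}\alpha=O(\delta^3) \tag{3.1}$$
for some gauge and some $p<3$.

**Lemma 3.1.** *Let $\eta$ be a smooth one-form on a normal chart. Let $c$ be a loop of length $L$, formed by a horizontal path starting at $P$, followed either by a segment or by an arc along which $\alpha$ does not change sign. Then*
$$\Big|\oint_c\eta\Big|\le CL^2\big(L+\|d\eta|_{\Delta(P)}\|\big).$$

*Proof of Lemma 3.1.* Let $\zeta(Q)=\alpha_P(Q-P)$. Since $\alpha-\alpha_P=O(L)$ on $c$, the increment of $\zeta$ along any subarc is $\int\alpha+O(L^2)$. So $\zeta=O(L^2)$ on the horizontal part, and in particular at both ends of the closing arc. If that arc is a segment, then $\zeta=O(L^2)$ on it because $\zeta$ is affine. In the other case $\int\alpha=O(L^2)$ on the closing arc, hence on each of its subarcs, and again $\zeta=O(L^2)$.

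Write $d\eta_P=\alpha_P\wedge\beta+k\,dx_1\wedge dx_2$, with $|\beta|\le C$ and $|k|\le C\|d\eta|_{\Delta(P)}\|$. Replacing $\eta$ by its Taylor polynomial of degree one at $P$ changes the integral by $O(L^3)$. That polynomial form differs from $\zeta\beta+k(x_1-x_1(P))\,dx_2$ by an exact form. The estimate follows. ∎

**Lemma 3.2.** *A continuous path in $\Sigma$ is weakly horizontal if it has finite $q$-variation for $d$ with $q<3$, or if it is the trajectory of a singular $p$-rough path with $p<3$.*

*Proof of Lemma 3.2.* In the first case, join $\gamma_s$ to $\gamma_t$ by a horizontal path of length at most $2d(\gamma_s,\gamma_t)$. Apply Lemma 3.1 to $\alpha$, noting that $d\alpha|_\Delta=0$ on $\Sigma$. In the second case we may assume $p\ge2$. Apply (2.3) to the pull-back $\eta$ of $\alpha$. The function $\eta(V)$ vanishes identically, and $\eta(H_3)=\alpha([X,Y])$ vanishes over $\Sigma$. ∎

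A surface $S$ transverse to $\Delta$ is foliated by the integral curves of $\Delta\cap TS$, which we call its leaves. In a normal chart we write an abnormal lift as $\lambda_t=\rho_t\,\alpha$.

**Lemma 3.3.** *Let $S\subset\Sigma$ be a smooth surface transverse to $\Delta$, contained in a normal chart.*

*(i) A weakly horizontal path in $S$ stays locally in one plaque of the foliation, and hence stays in one leaf.*

*(ii) If it is the trajectory of a singular $p$-rough path, $p<3$, then $\log|\rho_t/\rho_s|$ is the integral of $\theta$ from $\gamma_s$ to $\gamma_t$, taken in that leaf along $\gamma$.*

*Proof of Lemma 3.3.* In a flow box of $S$, take a coordinate $I$ that is constant on the plaques, and a smooth function $F$ with $dF=\theta$ along the plaques. Both $dI$ and $dF-\theta$ are smooth multiples of $\alpha|_S$.

Join $\gamma_s$ to $\gamma_t$ by a curve $c:[0,1]\to S$ with velocity $O(\delta)$ and acceleration $O(\delta^2)$. The integrals of a smooth form along $c$ and along its chord differ by $O(\delta^3)$. So $\alpha(\dot c)$ has mean $O(\delta^3)$. It has derivative $O(\delta^2)$, and is therefore $O(\delta^2)$. It follows that $\int_cf\alpha=O(\delta^3)$ for every smooth $f$. Thus
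$$I(\gamma_t)-I(\gamma_s)=O(\delta^3),\qquad F(\gamma_t)-F(\gamma_s)=\int_{[\gamma_s,\gamma_t]}\theta+O(\delta^3), \tag{3.2}$$
and (2.2) gives (i).

For (ii), extend $\rho$ to $T^*M$ by $\rho(\lambda)=\lambda(\partial_3)$, and let $\eta=d\log|\rho|-\theta$. For $i=1,2$,
$$\eta(H_i)=\lambda\big([X_i,\partial_3]-\theta(X_i)\partial_3\big)/\rho .$$
The vector field in parentheses is a section of $\Delta$, because $\theta=L_{\partial_3}\alpha$. So $\eta(H_i)$ is a combination of $m_1,m_2$, and its derivatives along $H_1,H_2$ are combinations of $m_1,m_2,m_3$. All of these vanish at $\lambda_s$. Cartan's formula then gives $\eta(H_3)=d\theta(X,Y)$ at $\lambda_s$. By (2.1) and (2.3),
$$\log|\rho_t/\rho_s|=\int_{[\gamma_s,\gamma_t]}\theta+O\big(|A|\,|d_{\gamma_s}h|+\delta^3\big). \tag{3.3}$$

Since $m_3=0$ along $\lambda$, (2.5) gives $Vm_3=O(\delta^2)$, and then (2.4) gives $Ab_i=O(\delta^3)$. Over $\Sigma$, the pair $(b_1,b_2)$ is a nonvanishing multiple of $(Xh,Yh)$. Moreover $dh$ vanishes on $TS$ and $TS+\Delta=TM$, so $|dh|\le C(|Xh|+|Yh|)$ locally on $S$. The error in (3.3) is therefore $O(\delta^3)$. By (3.2) and (2.2), $\log|\rho_t|-F(\gamma_t)$ is locally constant. ∎

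### 3.2. The volume argument

Assume now that $\Sigma$ is a smooth surface. Let $\Sigma_{tan}$ be the set where $T\Sigma=\Delta$, and let $\Sigma_{tr}$ be its complement in $\Sigma$. By [3, Lemma 2.1], $\Sigma_{tan}$ is covered by countably many curves, so it is $\mathcal H^2$-null. We follow the volume argument of [3], but use the summability of the Jacobians in place of their convergence to zero.

Cover $\Sigma$ by countably many normal charts $U$, each with an area form $\nu$ defined near $\Sigma\cap\overline U$. Define $Z$ by $i_Z\nu=\alpha|_\Sigma$, so that $Z$ vanishes exactly on $\Sigma_{tan}$. After multiplying $\nu$ by a constant, we may assume $|DZ\cdot Z|\le|Z|/4$. By (2.1), $\operatorname{div}_\nu Z=-\theta(Z)$. The Jacobian of the flow $\varphi_\tau$ of $Z$ is therefore
$$j_\tau(y)=\exp\Big(-\int_y^{\varphi_\tau(y)}\theta\Big),$$
where the integral is taken along the orbit.

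Let $N_U^\pm$ be the set of $y\in\Sigma_{tr}\cap U$ such that $\varphi_{\pm\tau}(y)$ stays in $U$ for $\tau\ge0$, converges to a point of $\Sigma_{tan}$, and satisfies $\sum_{n\ge0}j_{\pm n}(y)=\infty$. As $\theta(Z)$ is bounded, $N_U^\pm$ contains the corresponding half-orbit of each of its points.

**Lemma 3.4.** *The sets $N_U^\pm$ have measure zero.*

*Proof of Lemma 3.4.* Fix a compact set $D\subset\Sigma_{tr}\cap U$ and an integer $k\geq1$. Let $E$ be the set of $y\in D$ whose forward orbit stays in $U$ and satisfies $\varphi_n(y)\notin D$ for all $n\ge k$. No point belongs to more than $k$ of the sets $\varphi_n(E)$. Hence
$$\int_E\sum_n j_n\,d\nu\le k\,\nu(\Sigma\cap U)<\infty .$$
Countably many such sets $E$ cover $N_U^+$. The case of $N_U^-$ is symmetric. ∎

Let $\gamma$ be a path in $\Sigma$ from $x$ to $y$, which either has finite $2$-variation or is the trajectory of a singular $p$-rough path with $p<3$. Discarding a null set of points $y$, we assume that $y\in\Sigma_{tr}$ and that $y$ is not on a leaf through $x$. By Lemma 3.3, there is a last time $t_*$ at which $\gamma$ is in $\Sigma_{tan}$, and $\gamma((t_*,1])$ lies in the leaf of $y$.

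Choose $U$ and $\bar t>t_*$ with $\gamma([t_*,\bar t\,])\subset U$, and put $y_0=\gamma_{\bar t}$. On $(t_*,\bar t\,]$ we have $\gamma_t=\varphi_{\tau(t)}(y_0)$, with $\tau$ continuous and $\tau(\bar t)=0$. Since $\gamma_{t_*}$ is a zero of $Z$, we have $|\tau(t)|\to\infty$ as $t\downarrow t_*$, say $\tau(t)\to+\infty$. The forward orbit of $y_0$ then stays in $U$ and converges to $\gamma_{t_*}$. Let $t_n$ be the largest time with $\tau(t_n)=n$. The times $t_n$ decrease, and $y_n:=\varphi_n(y_0)=\gamma_{t_n}$.

We claim that $y_0\in N_U^+$ if $\bar t$ is close enough to $t_*$. For a singular rough path, Lemma 3.3(ii) gives $j_n(y_0)=|\rho_{\bar t}/\rho_{t_n}|$. This is bounded below, which proves the claim.

For a path of finite $2$-variation with gauge $\omega$, we use Young's point-removal argument [16]. Put $\varepsilon=\omega(t_*,\bar t)$, and recall that the integral of $\theta$ around any loop of length $L$ is $O(L^2)$. On the orbit arc from $y_i$ to $y_{i+1}$ we have $|Z-Z(y_i)|\le|Z(y_i)|/2$, so this arc has length at most $3|y_{i+1}-y_i|$. Replacing the orbit from $y_0$ to $y_n$ by the polygon $y_0y_1\cdots y_n$ therefore changes $\int\theta$ by at most $C\varepsilon$.

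Now remove the interior vertices one at a time. When $k$ of them remain, superadditivity provides one whose two neighbours span a time interval of gauge at most $2\varepsilon/k$. Removing it changes the integral by at most $C\varepsilon/k$. Hence
$$\Big|\int_{y_0}^{y_n}\theta\Big|\le C+C\varepsilon(1+\log n).$$
If $\bar t$ is so close to $t_*$ that $C\varepsilon\le1$, then $j_n(y_0)\ge c/n$, and the claim follows.

The leaf of $y$ thus contains an arc lying in the null set $N=\bigcup_U (N_U^+\cup N_U^-)$. After passing to a double cover if necessary, the foliation of $\Sigma_{tr}$ is generated by a complete vector field, and $y$ lies in the image of $N$ under its flow at some rational time. These images form a null set. This proves Theorem 1.2.

## 4. Proof of Theorems 1.3 and 1.5

In this section and the next, $M$ and $\Delta$ are analytic. We fix a complete Riemannian metric and use the following two results.

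**(F1)** [1, Theorem 1.1] The set $\mathcal X^{x,1}$ of end-points of singular horizontal paths from $x$ of length at most $1$ is a semianalytic curve.

**(F2)** [1, Lemma 2.4 and Remark 2.5] There is a semianalytic stratification $\Sigma=\Sigma^0\cup\Sigma^1_{tan}\cup\Sigma^1_{tr}\cup\Sigma^2$, with superscripts indicating dimension, in which $\Sigma^1_{tan}$ is horizontal and $\Sigma^1_{tr}$, $\Sigma^2$ are transverse to $\Delta$. Near a point of $\Sigma^1_{tr}$, the set $\Sigma$ consists of this curve and finitely many *pages* that meet only along it. Each page is the homeomorphic image of $(-\varepsilon,\varepsilon)\times[0,\varepsilon)$ under an analytic map, which is an immersion in the interior and parametrizes the curve regularly on the boundary.

We also use standard properties of bounded subanalytic sets [8]: local conic structure, Puiseux parametrization of curves, and finiteness of length and area.

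### 4.1. First part of the proof

Fix $x\in\Sigma$ and a normal chart in which $x=0$. For each of the four functions $f=x_1,\ x_2,\ x_3,\ x_1^2+x_2^2+x_3^2$, the set of points of $\Sigma^2$ where $df$ vanishes on $\Delta\cap T\Sigma^2$ is subanalytic. Its boundary in $\Sigma^2$ has dimension at most one. Near $0$, choose a closed subanalytic set $\mathcal C\subset\Sigma$ of dimension at most one that contains these four boundaries, $\Sigma\setminus\Sigma^2$ and $\mathcal X^{x,1}$.

Let $B$ be a small open ball centred at $0$. After adding finitely many curves to $\mathcal C$, there is a homeomorphism, preserving the distance to $0$, from $\Sigma\cap B$ to the open cone over a finite simplicial graph, the *link*. It takes $\mathcal C\cap B$ to the cone over the vertices. We call the components of $(\mathcal C\cap B)\setminus\{0\}$ *rays*, and those of $(\Sigma\setminus\mathcal C)\cap B$ *sectors*. A sector is a simply connected open subset of $\Sigma^2$ lying between two rays.

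We shrink $B$ so that the following hold:

- each ray is an analytic arc contained in one stratum, and is either horizontal or everywhere transverse to $\Delta$;
- the rays, and all curves in $B$ with monotone coordinates, have length less than $1/2$;
- if $d_0h\ne0$, then $dh\ne0$ on $B$.

Let $K$ be the union of $\{0\}$ and the horizontal rays.

Along a transverse ray, $\Sigma$ has one page for each adjacent sector. This follows from (F2) for a ray in $\Sigma^1_{tr}$, and is clear for a ray in $\Sigma^2$. On a page, the pull-back of $\alpha$ defines a regular foliation transverse to the boundary. Hence each point of a transverse ray is the end of exactly one leaf germ of each adjacent sector. We call the union of the point and these germs its *star*.

**Lemma 4.1.** *Every leaf of a sector has two distinct ends, neither of them in $K$. Its Euclidean length is at most $\sqrt3$ times the distance between its ends. If both ends are in $B$, they lie on the two different rays of the sector. If both rays are transverse, the leaves induce a diffeomorphism between initial portions of them, which tends to $0$ at $0$.*

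*Proof of Lemma 4.1.* By the choice of $\mathcal C$, the derivative along the leaves of each of the four functions above is either identically zero or nowhere zero on the sector. Orient the foliation so that the distance to $0$ is nondecreasing. The coordinates are monotone along each leaf. This gives the length bound and the existence of two distinct ends, which lie on the frontier of the sector. If an end were in $K$, the leaf would lie in $\mathcal X^{x,1}\subset\mathcal C$, which is impossible.

So every leaf starts on a transverse ray. By the description of the pages, the set of points whose leaf starts on a given ray is open. By connectedness all leaves start on the same ray $\Gamma^-$. Along a transverse ray, being an initial end and being a terminal end are both open conditions, so no leaf terminates on $\Gamma^-$.

If the other ray $\Gamma^+$ is transverse, each of its points is the terminal end of one leaf. The resulting map $\Gamma^+\to\Gamma^-$ is an injective local diffeomorphism that does not increase the distance to $0$. This gives the last assertion. ∎

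**Lemma 4.2.** *If a weakly horizontal path passes through a point of a transverse ray, it stays in the star of that point at all nearby times.*

*Proof of Lemma 4.2.* Near the point, projection along the plaques of the pages is a continuous retraction $\pi$ of $\Sigma$ onto the ray $\Gamma$. By Lemma 3.3(i), $\pi\circ\gamma$ is constant on every interval during which $\gamma$ avoids $\Gamma$. If $\gamma$ meets $\Gamma$ during $[s,t]$, let $s'$ and $t'$ be the first and last such times. Short chords of $\Gamma$ near the point are uniformly transverse to $\Delta$, so
$$|\pi(\gamma_t)-\pi(\gamma_s)|=|\gamma_{t'}-\gamma_{s'}|\le C\Big|\int_{[\gamma_{s'},\gamma_{t'}]}\alpha\Big|\le C\,\omega(s,t)^{3/p}.$$
By (2.2), $\pi\circ\gamma$ is constant. ∎

A *chain* is a sequence $(P_n)$ of points on transverse rays, converging to $0$, such that $P_n$ and $P_{n+1}$ are always the two ends of a leaf of some sector.

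**Lemma 4.3.** *Let $\gamma:[0,b]\to\Sigma\cap B$ be continuous, and weakly horizontal on $(0,b]$. Assume that $\gamma_0\in K$ and $\gamma_b\notin K$, and let $t_*$ be the last time at which $\gamma$ is in $K$. Then there are times $t_n\downarrow t_*$ such that $(\gamma_{t_n})$ is a chain.*

*Proof of Lemma 4.3.* Let $T$ be the closed subset of $(t_*,b]$ on which $\gamma$ lies on a ray. On each complementary interval, $\gamma$ stays in one leaf of a sector. No leaf has an end in $K$, so $T$ accumulates at $t_*$. Thus $\gamma_{t_*}\in K$ is a limit of points of transverse rays, and must be $0$.

By Lemma 4.2, $\gamma|_T$ is locally constant. We can therefore put $t_0=\max T$, and let $t_{n+1}$ be the largest $t\in T$ with $t<t_n$ and $\gamma_t\ne\gamma_{t_n}$. Local constancy implies that $t_n\downarrow t_*$. It also implies that $t_{n+1}$ is the left end of a complementary interval of $T$, at whose right end $\gamma$ equals $\gamma_{t_n}$. So $\gamma_{t_{n+1}}$ and $\gamma_{t_n}$ are the ends of a leaf. ∎

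### 4.2. Second part of the proof

Set $\kappa=3$ if $d_0h=0$, and $\kappa=2$ otherwise. In the second case, $(\Sigma\cap B)\setminus K$ is a smooth surface transverse to $\Delta$. The next result is proved in Section 5.

**Proposition 4.4.** *Let $(P_n)$ be a chain.*

*(i) We have $\sum_n|P_{n+1}-P_n|^\kappa=\infty$.*

*(ii) If $d_0h\ne0$, the points $P_n$ lie on one noncompact leaf of $(\Sigma\cap B)\setminus K$, and the integrals of $\theta$ along that leaf from $P_0$ to $P_n$ are unbounded above.*

*Proof of Theorem 1.3.* By Lemma 3.2, $\gamma$ is weakly horizontal. Fix a time $\bar t$ and carry out the construction above at $x=\gamma_{\bar t}$. We claim that $\gamma_t\in K$ for $t$ near $\bar t$.

If $d_xh\ne0$ and $x\notin\Sigma_*$, then $\Sigma$ is smooth and transverse near $x$. By Lemma 3.3(i), $\gamma$ stays in the plaque of $x$. Near $x$ this plaque is horizontal and lies in $\mathcal X^{x,1}$, so it lies in $K$.

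At the other points, suppose that the claim fails. Lemma 4.3, applied forwards or backwards in time, gives a chain $(\gamma_{t_n})$ with $(t_n)$ monotone. In case (b), the sum $\sum|\gamma_{t_{n+1}}-\gamma_{t_n}|^2$ is finite, which contradicts Proposition 4.4(i). In cases (a) and (c) the sum of the cubes is finite, which is a contradiction if $d_xh=0$. There remains case (a) with $x\in\Sigma_*$. Here Proposition 4.4(ii) and Lemma 3.3(ii) show that $|\rho_{t_n}|$ is unbounded, although the abnormal lift is continuous on $[0,1]$. The claim is proved.

So a compact interval around $\bar t$ is mapped onto a union of initial arcs of horizontal rays, or onto a point. These arcs are semianalytic and have finite length. Finitely many such intervals cover $[0,1]$, which gives the description of $\gamma([0,1])$. A horizontal path of finite length in $\Sigma$, parametrized with constant speed, is singular. With Theorem 1.1, this gives the last assertion. ∎

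*Proof of Theorem 1.5.* An injective path in $K$ has finite length, so a singular spiral with centre $x$ is outside $K$ at arbitrarily small times. By Lemma 4.3 it passes through a chain at monotone times. Proposition 4.4(i) gives the statements on variation. Proposition 4.4(ii) and Lemma 3.3(ii) give the statement on lifts. ∎

## 5. Proof of Proposition 4.4

### 5.1. Overview of the proof

Let $\mathcal G$ be the subgraph of the link whose vertices are the transverse rays and whose edges are the sectors between two transverse rays. A chain follows a walk in $\mathcal G$. The walk need not be periodic, since a singular curve can change sheets wherever several pages meet. Transition maps between transverse curves and Stokes' formula were already used in [1] to prove infinite length. Here we estimate these maps and combine them into one function that controls all walks.

Parametrize each transverse ray $\Gamma$ by $\sigma=|\int_0^P\alpha|$, the integral being taken along the ray. This quantity is a non-constant analytic function of a Puiseux parameter of $\Gamma$. So $\Gamma(\sigma)$ is a convergent Puiseux series with positive exponents. In particular
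$$\sigma\,|\Gamma'(\sigma)|\to0\qquad(\sigma\to0), \tag{5.1}$$
and arcs of $\Gamma$ near $0$ are at most twice as long as their chords.

Consider an edge $e$, crossed from $\Gamma$ to $\widetilde\Gamma$ in either of the two directions. For small $\sigma$, a leaf $c_\sigma$ joins $\Gamma(\sigma)$ to $\widetilde\Gamma(f(\sigma))$, where $f$ is increasing and $f(0^+)=0$. Using the pages at both ends, parametrize these leaves by a smooth map $c(\sigma,\tau)$, $0\le\tau\le1$. By (2.1),
$$\partial_\tau\big(\alpha(\partial_\sigma c)\big)=d\alpha(\partial_\tau c,\partial_\sigma c)=-\theta(\partial_\tau c)\,\alpha(\partial_\sigma c).$$
Hence
$$\log f'(\sigma)=-\int_{c_\sigma}\theta . \tag{5.2}$$
The length of $c_\sigma$ tends to zero by Lemma 4.1, so $f'(\sigma)\to1$ and $f(\sigma)\sim\sigma$.

We need three lemmas.

**Lemma 5.1.** *For each edge $e$ there are $c_e,\mu_e>0$ such that $|\widetilde\Gamma(f(\sigma))-\Gamma(\sigma)|\sim c_e\,\sigma^{\mu_e}$.*

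**Lemma 5.2.** *Let $g$ be the composition of the transition maps around a simple cycle of $\mathcal G$, and let $\mu$ be the smallest exponent of its edges. Then $|g(\sigma)-\sigma|\le C\sigma^{1+\kappa\mu}$ for small $\sigma$.*

**Lemma 5.3.** *If $g$ is a finite composition of transition maps, then $\log g'$ has bounded variation on some interval $(0,\sigma_0]$.*

*Proof of Proposition 4.4(i).* In the component of $\mathcal G$ visited by the chain, choose a root and a spanning tree that maximizes $\sum\mu_e$. An edge $e$ outside the tree closes a simple cycle. All edges of this cycle have exponent at least $\mu_e$, since otherwise an exchange would increase the sum.

For a point $P$ near $0$ on a ray of this component, follow the leaves along the tree to the root. Let $\Phi(P)>0$ be the parameter of the point reached. On each ray, $d\Phi/d\sigma\to1$ and $\Phi\sim\sigma$.

Let $P=\Gamma(\sigma)$ and $Q$ be the ends of a leaf of an edge $e$. If $e$ is in the tree, then $\Phi(Q)=\Phi(P)$. Otherwise $\Phi(Q)=\Phi(\Gamma(g(\sigma)))$, where $g$ is the return map of the cycle closed by $e$. Lemmas 5.2 and 5.1 show that in both cases
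$$|\log\Phi(Q)-\log\Phi(P)|\le C\sigma^{\kappa\mu_e}\le C'|Q-P|^\kappa .$$
Along a chain, $\log\Phi(P_n)\to-\infty$. This proves (i). ∎

*Proof of Proposition 4.4(ii).* When $d_0h\neq0$ the link is a circle. If $\mathcal G$ were a proper subgraph, $\Phi$ would be eventually constant along the chain. So $\mathcal G$ is the whole circle.

The leaves of the sectors fit together into leaves of $(\Sigma\cap B)\setminus K$, and the chain lies on one of these. That leaf is noncompact because it accumulates at $0$. List its successive intersections with the rays as $(Q_j)$. Then $P_n=Q_{j_n}$ with $|j_{n+1}-j_n|=1$. Since $P_n\to0$, we may assume $j_n\to+\infty$. The chain then visits all $Q_j$ with $j$ large, and $Q_j\to0$.

In particular the chain visits points $\Gamma(\sigma_k)$ of a fixed ray, where $\sigma_k=g^k(\sigma_0)\downarrow0$, $g$ is the return map, and $\sigma_0$ is as small as we wish. We apply Denjoy's distortion argument [7]. The intervals $[\sigma_{k+1},\sigma_k]$ have disjoint interiors. So, by Lemma 5.3, the oscillation of $\log(g^k)'$ on $[\sigma_1,\sigma_0]$ is bounded independently of $k$. Therefore
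$$(g^k)'(\sigma_0)\le C\,\frac{\sigma_k-\sigma_{k+1}}{\sigma_0-\sigma_1}\longrightarrow0 .$$
By (5.2), the integral of $\theta$ from $\Gamma(\sigma_0)$ to $\Gamma(\sigma_k)$ tends to $+\infty$. ∎

### 5.2. Proof of Lemma 5.1

Put $\ell(\sigma)=|\widetilde\Gamma(f(\sigma))-\Gamma(\sigma)|$ and $\ell^*(\sigma)=\sup_{(0,\sigma]}\ell$. By (5.2) and Lemma 4.1, $|f'-1|\le C\ell$. Hence
$$|f(\sigma)-\sigma|\le C\sigma\,\ell^*(\sigma).$$
The two rays are distinct, so $\widetilde\Gamma-\Gamma$ is a nonzero Puiseux series, and $D(\sigma)=|\widetilde\Gamma(\sigma)-\Gamma(\sigma)|\sim c_e\sigma^{\mu_e}$ for some $c_e,\mu_e>0$. By (5.1),
$$|\ell(\sigma)-D(\sigma)|\le|\widetilde\Gamma(f(\sigma))-\widetilde\Gamma(\sigma)|=o(\ell^*(\sigma)).$$
Taking suprema gives $\ell^*(\sigma)\le C\sigma^{\mu_e}+\frac12\ell^*(\sigma)$ for small $\sigma$. So $\ell^*=O(\sigma^{\mu_e})$, and then $\ell\sim D$. ∎

### 5.3. Proof of Lemma 5.2

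Start at $P=\Gamma(\sigma)$, follow the leaves around the cycle to $\Gamma(g(\sigma))$, and return to $P$ along $\Gamma$. By Lemmas 4.1 and 5.1, the horizontal part of this loop has length $O(\sigma^\mu)$. The closing arc is at most twice as long as its chord. So the total length $L$ is $O(\sigma^\mu)$.

We claim that if $d_0h=0$, then $|d_Ph|\le CL$. Suppose instead that $|d_Ph|>C_1L$, with $C_1$ large compared with the second derivatives of $h$. Consider the cube of half-side $L$ centred at $P$, with one axis along $\nabla h(P)$. For small $\sigma$ it lies in $B$, and on it $|dh-d_Ph|\le|d_Ph|/4$. So $h$ is strictly increasing along that axis and has opposite signs on the two corresponding faces. The intersection of $\Sigma$ with the cube is therefore a graph over a square. This graph contains the loop, and it does not contain $0$ because $dh\ne0$ on it. The loop is then contractible in $(\Sigma\cap B)\setminus\{0\}$. But this space retracts onto the link, where the loop represents a simple cycle. This contradiction proves the claim.

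By (2.1), $\|d\theta|_{\Delta(P)}\|\le C|d_Ph|$. Lemma 3.1 now gives, for either value of $\kappa$,
$$\Big|\oint\theta\Big|\le CL^\kappa\le C\sigma^{\kappa\mu}.$$

By (5.2), the horizontal part contributes $-\log g'(\sigma)$ to this integral. By (5.1), the closing arc contributes $o(1)\,|g(\sigma)-\sigma|/\sigma$. Put $m(\sigma)=\sup_{(0,\sigma]}|g'-1|$, which tends to zero. Since $|g(\sigma)-\sigma|\le\sigma\, m(\sigma)$, we obtain
$$m(\sigma)\le C\sigma^{\kappa\mu}+o(1)\,m(\sigma).$$
Thus $m(\sigma)=O(\sigma^{\kappa\mu})$, which proves the lemma. ∎

### 5.4. Proof of Lemma 5.3

Transition maps are monotone, so it suffices to treat a single map $f$. Apply Stokes' formula to the strip between the leaves $c_\sigma$ and $c_{\sigma'}$. By (5.2), $|\log f'(\sigma)-\log f'(\sigma')|$ is at most a constant times the sum of the area of the strip and the lengths of its two sides on the rays. Disjoint intervals give disjoint strips. The sector has finite area and the rays have finite length, so the total variation is finite. ∎

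## Appendix. Computations

We prove Proposition 1.6.

**(i)** Take $X=\partial_1$ and $Y=\partial_2+(x_1+x_1^3/6+x_1x_2^2/2)\,\partial_3$. With $h=1+r^2/2$,
$$[X,Y]=h\,\partial_3,\qquad [X,[X,Y]]=x_1\partial_3,\qquad [Y,[X,Y]]=x_2\partial_3 .$$
For any function $k(x_1,x_2)$, the flow of $W_k=k\,\partial_3+(\partial_2k\,X-\partial_1k\,Y)/h$ preserves $\Delta$. Lemma 2.1 applies with $p=3$ to $W_h$, $W_{x_1}$ and $W_{x_2}$. The orbit of $W_h$ through $0$ is the vertical axis. The other two fields commute with vertical translations and project to $-\partial_2/h$ and $\partial_1/h$. So every point is reached by following these three fields in turn.

**(ii)** Take $X=\partial_1$ and $Y=\partial_2+x_1^2\partial_3$, so that $\Sigma=\{x_1=0\}$. The $x_2$-axis is a singular curve, and the flow of $[X,[X,Y]]=2\partial_3$ preserves $\Delta$. Lemma 2.1 gives the result.

**(iii)** Take the frame of the introduction. The derivatives of $r^2-x_3$ along $X$ and $Y$ vanish together only when $r=0$, and $X^2(r^2-x_3)=2$ at the origin. So brackets of length at most four span the tangent space. By the ball-box theorem [14], $d(P,Q)\le C|P-Q|^{1/4}$ on compact sets.

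Let $c(\tau)$ be one of the spirals (1.2). It suffices to prove, for $2<q\le4$ and $1\le\tau<\tau'$, that
$$d(c(\tau),c(\tau'))^q\le C\int_\tau^{\tau'}u^{-q/2}\,du .$$
If $\tau'-\tau\le1$, this holds because $c$ has speed $O(\tau^{-1/2})$. Otherwise, join both points to the vertical axis by radial segments, which are horizontal. This gives
$$d(c(\tau),c(\tau'))^q\le C\tau^{-q/2}+C\Big(\int_\tau^{\tau'}u^{-2}\,du\Big)^{q/4}.$$
Cut $[\tau,\tau']$ into intervals of length between $1$ and $2$. The required bound follows from the subadditivity of $v\mapsto v^{q/4}$.

**(iv)** Write $z=x_3$. Take $X=\partial_1$ and $Y=\partial_2+a\,\partial_3$, where $a$ vanishes on $\{x_1=0\}$ and
$$\partial_1a=h=(r^2-2x_1z)(r^2+2x_1z^2).$$
The frame is totally nonholonomic because $\partial_1^4h=24$. The Martinet surface contains the two sheets
$$(x_1,x_2)=\epsilon_j(z)\,(1-\cos\psi,\ \sin\psi),\qquad \epsilon_1=z,\quad \epsilon_2=-z^2,$$
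which meet along the vertical axis. On the $j$-th sheet, horizontality is the equation
$$\frac{dz}{d\psi}=\frac{a\,\epsilon_j\cos\psi}{1-a\,\epsilon_j'\sin\psi},$$
which is analytic near $z=0$. One turn defines an analytic return map $f_j$ of the axis.

By Green's formula, the leading term of $f_j(z)-z$ is, up to sign, that of the integral of $h$ over the disc bounded by the sheet at height $z$. For $z>0$, the function $h$ has constant sign inside each disc. The two integrals have orders $z^4\cdot z^2$ and $z^7\cdot z^4$. Choosing the directions of the turns, we obtain
$$f_1(z)=z-c_1z^6+O(z^7),\qquad f_2(z)=z+c_2z^{11}+O(z^{12}),\qquad c_1,c_2>0.$$
Along an abnormal lift $d\log|\rho|=\theta$. By the computation giving (5.2), one turn on the $j$-th sheet therefore divides $\rho$ by $f_j'(z)$.

Start from a small $z_0>0$ and $v_0=0$, and set
$$z_{n+1}=f_j(z_n),\qquad v_{n+1}=v_n+\log f_j'(z_n),$$
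with $j=1$ if $v_n\ge0$ and $j=2$ otherwise. As long as $z_n$ is small, we have $|v_n|\le1$. The quantity $E_n=8\log z_n-v_n$ changes by $-(2+o(1))c_1z_n^5$ or by $-(3+o(1))c_2z_n^{10}$, so it decreases by at least $cz_n^{10}$ at each step. Since $z_n^8=e^{E_n+v_n}$, induction gives $z_n\le2z_0$ for all $n$. If $E_n$ were bounded below, $z_n$ would stay away from zero, which would force $E_n\to-\infty$. Hence $E_n\to-\infty$ and $z_n\to0$.

The steps of $v_n$ tend to zero and are directed towards $0$. So $v_n$ either tends to $0$ or is eventually monotone, and in both cases it converges. The lengths of the turns also tend to zero. The concatenation of the turns thus converges to the origin, and its abnormal lift converges to a nonzero covector. As $z_0$ varies, the first turns sweep out a set of positive area in the first sheet. Reversing time and reparametrizing gives (iv). ∎
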